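# Schrödinger bridge with a soft constraint or early stopping: Equivalence and the flatness of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Schrödinger bridge needs infinite energy to reach a singular data distribution. Two remedies are in use. One replaces the terminal constraint by a penalty of weight $k$, and the other stops the bridge a time $\varepsilon$ early. We ask whether they are the same regularization. For a Brownian reference, the quadratic Wasserstein penalty with $k=1/\varepsilon$, and arbitrary marginals with finite second moments, we prove that they agree asymptotically if and only if the target is flat at small scales. The answer is the same whether one compares costs, controls or output laws.

Every rectifiable target is flat. Conversely, agreement at any polynomial rate forces the target to be rectifiable. For Ahlfors regular targets of non-integer dimension, early stopping is strictly suboptimal however $k$ is chosen. The proofs rest on a rigidity estimate that compares one Wasserstein proximal step of the entropy with the heat flow.

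*2020 AMS Mathematics subject classification:* 49Q22, 93E20, 28A75, 60J60.

## 1 Introduction

The Schrödinger bridge problem (SBP) asks for the control of least energy that steers a diffusion from a law $\mu_{\rm ini}$ to a law $\mu_{\rm tar}$ in time $T$ [15]. In generative modeling $\mu_{\rm tar}$ is the law of the data, which is often thought to live on a set of low dimension. The bridge and its control $\widehat\alpha$ can still be defined in that case, but the energy diverges at time $T$.

Ma, Tan and Xu [16], following Garg, Zhang and Zhou [9], study the soft-constrained problem (SCSBP), where a penalty of weight $k$ replaces the terminal constraint. Their analysis also uses a second regularization: in [16, §4.2] they stop the process at time $T-\varepsilon$ and then take $\varepsilon=1/k$. Seeing both devices together raises a question.

> *Does the soft constraint do anything that early stopping does not already do?*

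To make this precise, let $dX_t=\alpha_t\,dt+dW_t$ with $X_0\sim\mu_{\rm ini}$, and consider the cost
$$
J^k_\varepsilon(\alpha)=\mathbb E\Big[\frac12\int_0^{T-\varepsilon}|\alpha_t|^2dt\Big]+\frac k2\,W_2^2\big(\mathrm{Law}(X_{T-\varepsilon}),\mu_{\rm tar}\big).
$$
Its minimizer $\widehat\alpha^k$ solves a McKean–Vlasov control problem. The stopped control $\widehat\alpha$ is admissible for that problem, and we ask when it is asymptotically optimal. The answer depends on neither $\mu_{\rm ini}$ nor $T$. It is a weak form of the manifold hypothesis.

### 1.1 Outline of the Main Results and Contributions

We call a measure *flat* if, near a typical point and at a small scale, it resembles Lebesgue measure on a plane of some dimension (Definition 2.2). Take $k=1/\varepsilon$ and let $\varepsilon\to0$. Our main result (Theorem 6.2) is that each of the following is equivalent to flatness of $\mu_{\rm tar}$:

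- the regret $J^k_\varepsilon(\widehat\alpha)-J^k_\varepsilon(\widehat\alpha^k)$ tends to zero;
- the two path laws merge in relative entropy, that is, the controls merge in $L^2$;
- the two output laws merge in total variation.

No density, smoothness or compact support is assumed.

The geometric consequences go in both directions. Rectifiable targets, including mixtures of different dimensions, are flat. If the output laws merge at a polynomial rate, or at a sufficiently fast polylogarithmic one, then the target is rectifiable (Theorem 6.3). For Ahlfors regular targets of non-integer dimension, the regret is bounded below uniformly in $k$ (Theorem 6.4).

The loss is nevertheless limited. For $k=1/\varepsilon$ and every target, the regret is at most $d+o(1)$ even when both costs diverge (Proposition 3.4). The order $d$ is attained (Remark 6.5).

The main difficulty is the necessity of flatness, since the soft bridge is defined through a global transport problem and has no formula. We show that if it resembles the heat flow over a short range of scales, then a denoising step gives a competitor that is too cheap, unless the posterior covariance of the data is nearly a projection (Proposition 6.1).

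### 1.2 Closely Related Literature

The rates in [16] allow a reference drift, but they require a target density and a penalty that dominates the pointwise gap between densities. The closest work to ours is Jiang, Xu and Zhang [13], who relax both marginals by transport costs. They prove weak convergence of the relaxed bridges when the SBP has finite value or the marginals are finitely supported, and in the latter case they expand the value up to $o(1)$. A similar penalized cost appears in the Schrödinger–Bass problem [11]. These works identify the limit as the penalty grows. We describe the soft bridge in relative entropy before the limit, and find exactly the targets for which that description holds. A different link between diffusion models and regularized Wasserstein proximal operators is given in [23].

Beyler and Bach [4] bound the Wasserstein error of one denoising step for regular densities and for mixtures supported on linear subspaces. We borrow their coupling along the probability flow of [20]. As a by-product, we characterize all laws for which that error is of smaller order than the noise. The map in our competitor is the half-denoiser of Hyvärinen [12]. Denoising is known to detect dimension [21, 22], and Lemma 4.1 is a rearranged vector form of the derivative formulas for the minimum mean-square error [10].

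Our notion of flatness is a version in probability of having flat tangent measures [19]. Rectifiability has been related to Wasserstein distances from flat measures in [6], and we use the criterion of Azzam and Tolsa [3]. We are not aware of earlier work relating either notion to the optimality of early stopping, or to the gap between a proximal step and the heat flow.

Section 2 sets up the problem and Section 3 reduces it to a static one. Section 4 treats flat targets. Section 5 proves a stability estimate, which Section 6 uses for the converse results.

## 2 Preliminary

Fix $T>0$ and $\mu_{\rm ini},\mu_{\rm tar}\in\mathscr P_2(\mathbb R^d)$, and write $\mu=\mu_{\rm tar}$. Constants $C$ depend only on $d$. Constants $C_0$ may also depend on $T$ and the two second moments.

We identify a measure with its density when it has one. We write $\|\cdot\|_1$ for the total variation norm and $\gamma_\tau$ for the density of $\mathcal N(0,\tau I)$. Put
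$$
H(f)=\int f\log f,\qquad s_f=\nabla\log f,\qquad \mathcal I(f)=\int f|s_f|^2,
$$
with $H=+\infty$ on measures without a density. We use three standard facts, valid for $\nu,\nu'\in\mathscr P_2(\mathbb R^d)$.

**(F1)** *HWI inequality* [18, 2]. If $\mathcal I(\nu)<\infty$, then $H(\nu)\le H(\nu')+\sqrt{\mathcal I(\nu)}\,W_2(\nu,\nu')$.

**(F2)** *De Bruijn's identity.* One has $\frac{d}{dr}H(\nu*\gamma_r)=-\frac12\mathcal I(\nu*\gamma_r)$, and $H(\nu*\gamma_r)\uparrow H(\nu)$ as $r\downarrow0$.

**(F3)** *Entropic transport* [17, Theorem 4.2]. The problem
$$
S_t(\nu)=\min_{\pi\in\Pi(\mu_{\rm ini},\nu)}\int\frac{|x-y|^2}{2t}\,d\pi+D_{\rm KL}(\pi\|\mu_{\rm ini}\otimes\nu)
$$
has a unique minimizer. A coupling is the minimizer if and only if its density with respect to $\mu_{\rm ini}\otimes\nu$ has the form $\exp(\phi(x)+\psi(y)-|x-y|^2/2t)$.

**The two regularizations.** Let $\mathbb P$ be the law of Brownian motion started from $\mu_{\rm ini}$, and $\mathbb P_\varepsilon$ its restriction to $[0,T-\varepsilon]$. We work in the weak formulation. A control is identified with its path law $\mathbb Q$, which has initial law $\mu_{\rm ini}$, and its energy is $D_{\rm KL}(\mathbb Q\|\mathbb P_\varepsilon)$; see [15].

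The *hard bridge* $\widehat{\mathbb Q}$ draws $(X_0,X_T)$ from the minimizer for $S_T(\mu)$ and joins the two points by a Brownian bridge. It solves the SBP whenever that problem has finite value. For $\varepsilon>0$, its restriction to $[0,T-\varepsilon]$ satisfies
$$
\frac{d\widehat{\mathbb Q}_\varepsilon}{d\mathbb P_\varepsilon}=\frac{h(T-\varepsilon,X_{T-\varepsilon})}{h(0,X_0)},\qquad h(t,x)=\int\gamma_{T-t}(x-y)e^{\psi(y)}\mu(dy).\tag{2.1}
$$
Its control is therefore $\widehat\alpha=\nabla\log h$.

**Problem 2.1 (SCSBP).** For $0\le\varepsilon\le T/2$ and $k>0$, find the minimum $V^k_\varepsilon$ of
$$
J^k_\varepsilon(\mathbb Q)=D_{\rm KL}(\mathbb Q\|\mathbb P_\varepsilon)+\frac k2W_2^2(\mathbb Q_{X_{T-\varepsilon}},\mu)
$$
over path laws with $\mathbb Q_{X_0}=\mu_{\rm ini}$.

Lemma 3.1 gives a unique minimizer $\widehat{\mathbb Q}^k_\varepsilon$. Let $\widehat\mu_\varepsilon$ and $\widehat\mu^k_\varepsilon$ be the laws of $X_{T-\varepsilon}$ under the hard and the soft bridge. For $\varepsilon>0$ we compare the two through
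$$
R(\varepsilon,k)=J^k_\varepsilon(\widehat{\mathbb Q}_\varepsilon)-V^k_\varepsilon,\qquad 
K(\varepsilon,k)=D_{\rm KL}(\widehat{\mathbb Q}_\varepsilon\|\widehat{\mathbb Q}^k_\varepsilon),\qquad 
L(\varepsilon,k)=\|\widehat\mu_\varepsilon-\widehat\mu^k_\varepsilon\|_1 .
$$
By Girsanov's theorem, $K=\frac12\mathbb E^{\widehat{\mathbb Q}}\int_0^{T-\varepsilon}|\widehat\alpha_t-\widehat\alpha_t^k|^2dt$. We omit the second argument when $k=1/\varepsilon$.

**Flat targets.** For $y\in\mathbb R^d$ and $r>0$, let $\mu^{y,r}$ be the image of $e^{-|y'-y|^2/2r^2}\mu(dy')$ under $y'\mapsto(y'-y)/r$, normalized to have mass one. Let $\mathcal G$ be the compact set of laws $\mathcal N(0,P)$, where $P$ is an orthogonal projection of any rank $0,\dots,d$.

**Definition 2.2.** The measure $\mu$ is *flat* if, for $Y\sim\mu$, the Prohorov distance from $\mu^{Y,r}$ to $\mathcal G$ tends to zero in probability as $r\to0$.

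**Example 2.3.** A measure is *$n$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^n$ and is carried by countably many Lipschitz images of $\mathbb R^n$. Call $\mu$ *rectifiable* if $\mu=\sum_{n=0}^d\mu_n$ with each $\mu_n$ being $n$-rectifiable. This includes discrete laws, laws with a density, and laws with a density on a submanifold.

Such a measure is flat. Indeed, the $\mu_n$ are mutually singular. By [1, Theorem 2.83] and Besicovitch's differentiation theorem, for $\mu_n$-a.e. $y$ the measures $r^{-n}\mu(y+r\,\cdot)$ converge vaguely to a positive multiple of Lebesgue measure on an $n$-dimensional subspace. In particular $\sup_r r^{-n}\mu(B(y,r))<\infty$. This controls the tails, so $\mu^{y,r}$ converges to an element of $\mathcal G$. ∎

## 3 Optimal Policies and Reduction to a Static Problem

We shall compare the Gaussian smoothing $p_\tau=\mu*\gamma_\tau$ with the proximal step of Jordan, Kinderlehrer and Otto [14]. Define
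$$
F_\tau(\nu)=H(\nu)+\frac1{2\tau}W_2^2(\nu,\mu),\qquad M(\tau)=\inf_{\mathscr P_2}F_\tau,\qquad \Delta(\tau)=F_\tau(p_\tau)-M(\tau).
$$
The first lemma follows Csiszár's argument [5].

**Lemma 3.1.** *The functionals $J^k_\varepsilon$ and $F_\tau$ have unique minimizers $\widehat{\mathbb Q}^k_\varepsilon$ and $f_\tau$. Moreover,*
$$
\tfrac12L^2\le K\le R,\qquad \tfrac12\|\nu-f_\tau\|_1^2\le F_\tau(\nu)-M(\tau).\tag{3.1}
$$

*Proof.* Both functionals have the form $\mathcal J=D_{\rm KL}(\cdot\|P)+U$, with $P$ a probability measure and $U$ convex, weakly lower semicontinuous and bounded below. For $F_\tau$, take $P\propto e^{-|x|}dx$. Up to a constant, $U$ is then the transport cost to $\mu$ for the cost $|x-y|^2/2\tau-|x|+|y|$, which is bounded below. Relative entropy has compact sublevel sets, so a minimizer $Q^*$ exists.

Let $\mathcal J(Q)<\infty$ and $Q_\lambda=(1-\lambda)Q^*+\lambda Q$. Then
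$$
(1-\lambda)D_{\rm KL}(Q^*\|P)+\lambda D_{\rm KL}(Q\|P)-D_{\rm KL}(Q_\lambda\|P)
=(1-\lambda)D_{\rm KL}(Q^*\|Q_\lambda)+\lambda D_{\rm KL}(Q\|Q_\lambda).
$$
Convexity of $U$ and minimality give $\mathcal J(Q)-\mathcal J(Q^*)\ge D_{\rm KL}(Q\|Q_\lambda)$. Let $\lambda\to0$, and use lower semicontinuity and Pinsker's inequality. ∎

Let $\mathscr E_\tau$ be the set of densities $f\in\mathscr P_2$ for which $\log f+|x|^2/2\tau$ is real-valued and convex. These sets grow as $\tau$ decreases. Mixtures of log-convex functions are log-convex. Hence $\nu*\gamma_\tau\in\mathscr E_\tau$ for all $\nu\in\mathscr P_2$, and $\mathscr E_\tau$ is stable under Gaussian convolution.

For $f\in\mathscr E_\tau$, a.e. $x$ and all $z$, convexity gives
$$
f(x+z)\ge f(x)\exp\big(z\cdot s_f(x)-|z|^2/2\tau\big).\tag{3.2}
$$
Integrating in $x$, we get $\int fe^{z\cdot s_f}\le e^{|z|^2/2\tau}$. Therefore
$$
\int fs_f=0,\qquad \tau\,\mathcal I(f)\le d,\qquad \tau^2\int f|s_f|^4\le C.\tag{3.3}
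$$

The next lemma collects standard properties of the proximal step; compare [2, 14].

**Lemma 3.2.** *One has $f_\tau\in\mathscr E_\tau$, and $x+\tau s_{f_\tau}(x)$ is the optimal map from $f_\tau$ to $\mu$. The function $M$ is locally Lipschitz, and*
$$
W_2^2(f_\tau,\mu)=\tau^2\mathcal I(f_\tau)\le d\tau,\qquad \frac{dM}{d\tau}=-\frac12\mathcal I(f_\tau)\quad\text{for a.e. }\tau.\tag{3.4}
$$

*Proof.* Let $f=f_\tau$ and let $\nabla\varphi$ be the Brenier map from $f$ to $\mu$. Perturbing $f$ by the maps $x+\eta\xi(x)$, with $\xi\in C_c^\infty$ and $\eta$ of either sign, gives $\nabla f=f\,(\nabla\varphi-x)/\tau$ in distributions. Thus $f\in W^{1,1}$. On the interior $O$ of $\{\varphi<\infty\}$ we have $f=c\exp((\varphi-|x|^2/2)/\tau)$, and $f=0$ a.e. outside $O$.

Since $\varphi$ has an affine minorant, on any ball $f\wedge c'=c'\mathbf 1_O$ for some $c'>0$. An indicator in $W^{1,1}$ of a ball is constant, so $O=\mathbb R^d$. This proves the assertions about $f_\tau$.

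Finally, $k\mapsto M(1/k)$ is an infimum of affine functions. It is therefore concave, with supergradient $\frac12W_2^2(f_{1/k},\mu)$. ∎

**Proposition 3.3.** *For $0<\varepsilon\le1/C_0$ and $k\ge C_0$,*
$$
\|\widehat\mu_\varepsilon-p_\varepsilon\|_1\le C_0\sqrt\varepsilon,\qquad 
\|\widehat\mu^k_\varepsilon-f_{1/k}\|_1\le C_0k^{-1/4},\qquad 
|R(\varepsilon)-\Delta(\varepsilon)|\le C_0\sqrt\varepsilon .
$$
*The second bound also holds for $\varepsilon=0$.*

*Proof.* Let $t=T-\varepsilon$ and $c_t=S_t(\mu)+\frac d2\log(2\pi t)$. By the chain rule for relative entropy, the least energy needed to reach $\nu$ at time $t$ is
$$
H(\nu)+c_t+u(\nu),\qquad u(\nu):=S_t(\nu)-S_t(\mu).\tag{3.5}
$$
As in [7], glue an optimizer of $S_t(\nu)$ or $S_t(\mu)$ to a $W_2$-optimal coupling of $\nu$ and $\mu$. By data processing, the entropy term does not increase. Hence
$$
|u(\nu)|\le C_0\big(W_2(\nu,\mu)+W_2^2(\nu,\mu)\big).
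$$

*The soft bridge.* Let $\tau=1/k$. The law $\nu=\widehat\mu^k_\varepsilon$ minimizes $F_\tau+u$. Put $w=W_2^2(\nu,\mu)/\tau$. We have $F_\tau(\nu)=F_{2\tau}(\nu)+w/4$, and (3.4) gives $M(\tau)-M(2\tau)\le\frac d2\log2$. So
$$
\frac w4-\frac d2\log 2\le F_\tau(\nu)-M(\tau)\le u(f_\tau)-u(\nu)\le C_0\sqrt\tau\,(1+w).
$$
For small $\tau$ this forces $w\le C$. Then (3.1) gives the second bound, and $V^k_\varepsilon=M(\tau)+c_t+O(\sqrt\tau)$.

*The hard bridge.* Under $\widehat{\mathbb Q}$,
$$
X_t=X_T+\frac\varepsilon T(X_0-X_T)+\sqrt{\varepsilon(1-\varepsilon/T)}\,Z,
$$
where $Z$ is standard normal and independent of $(X_0,X_T)$. Compare this with $X_T+\sqrt\varepsilon Z\sim p_\varepsilon$. The coupling gives $W_2(\widehat\mu_\varepsilon,p_\varepsilon)\le C_0\varepsilon$. Conditioning on $(X_0,X_T)$ and using joint convexity gives $D_{\rm KL}(\widehat\mu_\varepsilon\|p_\varepsilon)\le C_0\varepsilon$, which implies the first bound.

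Both laws belong to $\mathscr E_{\varepsilon/2}$, so their entropies differ by $O(\sqrt\varepsilon)$ by (F1). By (2.1) and (F3), $\widehat{\mathbb Q}_\varepsilon$ attains (3.5) for its own terminal law. Thus
$$
D_{\rm KL}(\widehat{\mathbb Q}_\varepsilon\|\mathbb P_\varepsilon)=H(p_\varepsilon)+c_t+O(\sqrt\varepsilon).\tag{3.6}
$$
Since $W_2(p_\varepsilon,\mu)\le\sqrt{d\varepsilon}$, we also have $W_2^2(\widehat\mu_\varepsilon,\mu)=W_2^2(p_\varepsilon,\mu)+O(\varepsilon^{3/2})$. The third bound follows. ∎

**Proposition 3.4.** *For every target, $R(\varepsilon)\le d+C_0\sqrt\varepsilon$ when $\varepsilon$ is small.*

*Proof.* Convolution does not increase $W_2$, so (F1) and (F2) give
$$
H(\nu)\ge H(\nu*\gamma_\tau)\ge H(p_\tau)-\sqrt{d/\tau}\;W_2(\nu,\mu).
$$
Hence $M(\tau)\ge H(p_\tau)-d/2$. Also $F_\tau(p_\tau)\le H(p_\tau)+d/2$. Thus $\Delta\le d$, and Proposition 3.3 applies. ∎

## 4 Convergence Results under Flat Targets

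Let $Y\sim\mu$ and $Z\sim\gamma_1$ be independent, and put $Y_\tau=Y+\sqrt\tau Z$. Define functions of $(\tau,x)$ by
$$
m=\mathbb E[Y|Y_\tau=x],\qquad v=\mathbb E[Z|Y_\tau=x],\qquad \Sigma=\mathrm{Cov}(Z|Y_\tau=x).
$$
With $\mathsf D=\sqrt\tau\,\nabla$, Tweedie's formulas read
$$
v=\frac{x-m}{\sqrt\tau}=-\mathsf D\log p_\tau,\qquad \nabla m=\Sigma,\qquad \mathsf Dv=I-\Sigma .
$$
Expectations of such functions are taken at $x=Y_\tau$. Set
$$
N_\tau=\mathbb E\,\mathrm{tr}\,\Sigma=d-\tau\mathcal I(p_\tau),\qquad 
\Phi_\tau=\mathbb E\,\mathrm{tr}\big[\Sigma(I-\Sigma)^2\big],\qquad \Phi^*_\tau=\sup_{r\le\tau}\Phi_r .
$$
Since $\Sigma\ge0$, the number $\Phi_\tau$ is nonnegative. It measures how far $\Sigma$ is from a projection.

### 4.1 The Posterior Covariance

Let $\mathscr M$ be the algebra generated by the conditional moments of $Z$ given $Y_\tau=x$. By Jensen's inequality, each element has all its $L^q(p_\tau)$ norms, $q<\infty$, bounded uniformly in $\tau$ and $\mu$. Write $\langle\cdot\rangle$ and $\mathrm{Cov}$ for the conditional mean and covariance. For a polynomial $P$ in $Z$,
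$$
\mathsf D_j\langle P\rangle=\langle\partial_jP\rangle-\mathrm{Cov}(P,Z_j),\qquad 
2\tau\partial_\tau\langle P\rangle=\mathrm{Cov}(P,|Z|^2)-\langle Z\cdot\nabla P\rangle .
$$
So $\mathscr M$ is stable under $\mathsf D_j$ and under $\mathscr L=\tau\partial_\tau+\frac12v\cdot\mathsf D$. This justifies integration by parts and differentiation under the integral, which give
$$
\mathbb E[\mathsf D_jU]=\mathbb E[v_jU],\qquad \tau\frac d{d\tau}\mathbb E[U]=\mathbb E[\mathscr LU],\qquad U\in\mathscr M.\tag{4.1}
$$

From now on a prime denotes the derivative in $\theta=-\log\tau$. Put
$$
a_i=\sum_j(\mathsf D_j-v_j)\Sigma_{ij},\qquad A_\tau=\mathbb E|a|^2 .
$$

**Lemma 4.1.** *One has $\mathscr Lm=\frac{\sqrt\tau}2a$, $\ \mathscr Lv=-\frac12a$, and*
$$
N'=\mathbb E\,\mathrm{tr}[\Sigma(I-\Sigma)],\qquad N''=\Phi-A.\tag{4.2}
$$
*Consequently $|N''|\le C$ and*
$$
\int_{\tau/e}^\tau A_r\,\frac{dr}r\le C\sqrt{\Phi^*_\tau}.\tag{4.3}
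$$

*Proof.* Both $p_\tau$ and $p_\tau m$ solve the heat equation, so $\tau\partial_\tau m=\frac12\mathsf D\cdot\mathsf Dm-v\cdot\mathsf Dm$. This gives the formulas for $\mathscr Lm$ and $\mathscr Lv$. Differentiating the first of them in $x$ gives
$$
2\mathscr L\Sigma=\mathsf Da-\Sigma(I-\Sigma).
$$
By (4.1), $\mathbb E[a\cdot\xi]=-\mathbb E\,\mathrm{tr}[\Sigma\,\mathsf D\xi]$ for $\xi\in\mathscr M^d$. Taking $\xi=v$ and $\xi=a$, we find
$$
\mathbb E\,\mathrm{tr}\,\mathsf Da=\mathbb E[a\cdot v]=-\mathbb E\,\mathrm{tr}[\Sigma(I-\Sigma)],\qquad \mathbb E\,\mathrm{tr}[\Sigma\,\mathsf Da]=-A .
$$
The second identity in (4.1) now yields the formula for $N'$, and also
$$
(\mathbb E\,\mathrm{tr}\,\Sigma^2)'=A+\mathbb E\,\mathrm{tr}[\Sigma^2(I-\Sigma)].
$$
Since $N''=N'-(\mathbb E\,\mathrm{tr}\,\Sigma^2)'$, we obtain (4.2). Both $\Phi$ and $A$ are bounded, and $|N'|\le\sqrt{d\,\Phi}$ by Cauchy–Schwarz. Integrating $A=\Phi-N''$ over a unit interval of $\theta$ gives (4.3). ∎

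**Lemma 4.2.** *The measure $\mu$ is flat if and only if $\Phi_\tau\to0$ as $\tau\to0$.*

*Proof.* Let $r=\sqrt\tau$ and $\Xi_r=\int e^{|z|^2/4}\mu^{Y,r}(dz)$. Partition $\mathbb R^d$ into cubes $Q$ of side $r$. For $y\in Q$, the normalizing constant of $\mu^{y,r}$ is at least $e^{-d/2}\mu(Q)$. Hence
$$
\mathbb E\,\Xi_r\le e^{d/2}\int\sum_Qe^{-\mathrm{dist}(y',Q)^2/4r^2}\mu(dy')\le C .
$$
Thus the laws of the pairs $(\mu^{Y,r},\Xi_r)$ are tight.

Let $\Lambda_r$ be the logarithmic Laplace transform of $\mu^{Y,r}$. The posterior law of the data at $x=Y+rZ$, recentered at $Y$ and rescaled by $r$, is proportional to $e^{Z\cdot z}\mu^{Y,r}(dz)$. So $\nabla\Lambda_r(Z)=Z-v$ and $\nabla^2\Lambda_r(Z)=\Sigma$. In particular,
$$
\mathbb E|\nabla\Lambda_r(Z)|^2=\mathbb E\,\mathrm{tr}\nabla^2\Lambda_r(Z).\tag{4.4}
$$

Given a sequence $r\to0$, pass to a subsequence and use Skorokhod's representation, keeping $Z$ independent. We may then assume that almost surely $\mu^{Y,r}\to\eta$ weakly and $\Xi_r$ stays bounded. The first two derivatives of $\Lambda_r$ converge pointwise to those of the transform $\Lambda$ of $\eta$. By the uniform moment bounds, (4.4) holds for $\Lambda$, and
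$$
\Phi_{r^2}\to\mathbb E\,\mathrm{tr}\big[\nabla^2\Lambda(Z)(I-\nabla^2\Lambda(Z))^2\big].
$$
If $\mu$ is flat, then $\eta\in\mathcal G$ a.s. and this limit is zero.

Conversely, suppose the limit is zero. By continuity, a.s. $\nabla^2\Lambda(z)$ is a projection for every $z$. Its range is the direction of the affine hull of $\mathrm{supp}\,\eta$, which does not depend on $z$. So $\Lambda$ is quadratic and $\eta=\mathcal N(b,P)$. Now (4.4) gives $\mathbb E|b|^2=0$. Every subsequential limit thus lies in $\mathcal G$ a.s., and $\mu$ is flat. ∎

### 4.2 The Convergence of the Regret

The *probability flow* is the solution of
$$
\tau\dot x_\tau=\tfrac12\big(x_\tau-m(\tau,x_\tau)\big),\qquad x_1\sim p_1 .
$$
The posterior weight of $y$ decreases with $|x-y|$, so $|x-m|\le\mathbb E|x-Y|$. The vector field is therefore smooth with linear growth, and the flow exists for all $\tau>0$. The heat equation is its continuity equation, so $x_\tau\sim p_\tau$. Along the flow, $\tau\frac d{d\tau}=\mathscr L$.

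Let $\bar\mu_\tau$ be the law of the denoised sample $m(\tau,Y_\tau)$.

**Theorem 4.3.** *For every $\tau>0$,*
$$
\Delta(\tau)\le C\tau^{-1/2}W_2(\bar\mu_\tau,\mu),\qquad W_2(\bar\mu_\tau,\mu)\le C\sqrt\tau\,(\Phi^*_\tau)^{1/4}.
$$
*In particular, $R(\varepsilon)\to0$ for every flat target.*

*Proof.* We have $W_2^2(\bar\mu_r,\mu)\le\mathbb E|m(r,Y_r)-Y|^2\le dr$, which vanishes as $r\to0$. Following $m$ along the flow and using Lemma 4.1, we get
$$
W_2(\bar\mu_\tau,\mu)\le\frac12\int_0^\tau\sqrt{rA_r}\,\frac{dr}r .
$$
Split the integral at the points $e^{-j}\tau$ and apply Cauchy–Schwarz and (4.3). This gives the second bound.

For the first bound, let $\bar F_\tau$ be $F_\tau$ with $\bar\mu_\tau$ in place of $\mu$. We claim that $p_\tau$ minimizes $\bar F_\tau$. The convex function $x'\mapsto\log p_\tau(x')+|x'-m(\tau,x)|^2/2\tau$ has zero gradient at $x'=x$, so it is minimal there. Given $\nu$, choose $X\sim p_\tau$ and $X'\sim\nu$ such that $(X',m(\tau,X))$ is an optimal coupling. Since $D_{\rm KL}(\nu\|p_\tau)\ge0$,
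$$
\bar F_\tau(\nu)\ge\mathbb E\Big[\log p_\tau(X')+\frac{|X'-m(\tau,X)|^2}{2\tau}\Big]
\ge\mathbb E\Big[\log p_\tau(X)+\frac{|X-m(\tau,X)|^2}{2\tau}\Big]\ge\bar F_\tau(p_\tau).
$$
This proves the claim.

The laws $p_\tau$, $f_\tau$ and $\bar\mu_\tau$ are all within $\sqrt{d\tau}$ of $\mu$. So $|F_\tau-\bar F_\tau|\le C\tau^{-1/2}W_2(\bar\mu_\tau,\mu)$ at $p_\tau$ and at $f_\tau$, and the first bound follows. The last assertion follows from Lemma 4.2 and Proposition 3.3. ∎

## 5 Stability of Scores and Entropies

The converse starts from closeness in total variation, which in general controls neither scores nor entropies. It does control them on $\mathscr E_\tau$, which contains both $p_\tau$ and $f_\tau$.

**Lemma 5.1.** *Let $f,g\in\mathscr E_\tau$ and $\|f-g\|_1\le\delta$, where $0<\delta\le2$. Then:*

*(i)* $\ \sqrt\tau\int(f\wedge g)|s_f-s_g|\le C\delta^{1/2}$;

*(ii)* $\ \tau\int(f\wedge g)|s_f-s_g|(|s_f|+|s_g|)+\tau|\mathcal I(f)-\mathcal I(g)|\le C\delta^{1/4}$;

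*(iii) if also $W_2(f,g)\le2\sqrt{d\tau}$, then $|H(f)-H(g)|\le C\delta^{1/5}$.*

*Proof.* By scaling, take $\tau=1$. Cauchy–Schwarz and (3.3) give
$$
\int(f-g)_+(1+|s_f|^2)+\int(g-f)_+(1+|s_g|^2)\le C\sqrt\delta.\tag{5.1}
$$

(i) By (3.2), the function $f(\cdot+z)-f-z\cdot\nabla f+\frac12|z|^2f$ is nonnegative. Its integral is $\frac12|z|^2$. Hence $\|f(\cdot+z)-f-z\cdot\nabla f\|_1\le|z|^2$, and likewise for $g$. Therefore
$$
\|z\cdot\nabla(f-g)\|_1\le2\delta+2|z|^2 .
$$
Taking $|z|=\sqrt\delta$ along each axis gives $\|\nabla f-\nabla g\|_1\le C\sqrt\delta$. Now use (5.1) and
$$
(f\wedge g)|s_f-s_g|\le|\nabla f-\nabla g|+(f-g)_+|s_f|+(g-f)_+|s_g| .
$$

(ii) By Cauchy–Schwarz, the square of the integral is at most
$$
\int(f\wedge g)|s_f-s_g|\cdot\int(f\wedge g)(|s_f|+|s_g|)^3\le C\sqrt\delta .
$$
Together with (5.1), this also bounds $|\mathcal I(f)-\mathcal I(g)|$.

(iii) The densities $f*\gamma_r$ and $g*\gamma_r$ belong to $\mathscr E_{1\vee r}$. Their $L^1$ and $W_2$ distances are at most those of $f$ and $g$. Apply (F2) and (ii) on $[0,2/\delta]$, and (F1) at $r=2/\delta$. This gives
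$$
|H(f)-H(g)|\le C\delta^{1/4}\int_0^{2/\delta}\frac{dr}{1\vee r}+C\sqrt\delta\le C\delta^{1/5}.\qquad∎
$$

## 6 Necessity of Flatness for General $\mu_{\rm tar}$

### 6.1 The Equivalence

The following rigidity estimate is the main step.

**Proposition 6.1.** *Let $0<\delta\le2$. If $\|f_r-p_r\|_1\le\delta$ for all $r\in[e^{-2}\tau,\tau]$, then $\Phi_\tau\le C\delta^{1/20}$.*

*Proof.* Dilating $\mu$, we may take $\tau=1$. Implied constants depend only on $d$.

*Step 1: $N$ is almost constant.* Let $e^{-2}\le r\le1$. Both $f_r$ and $p_r$ are within $\sqrt{dr}$ of $\mu$, so all of Lemma 5.1 applies. The first identity in (3.4) gives
$$
M(r)=H(f_r)+\tfrac r2\mathcal I(f_r)=H(p_r)+\tfrac12(d-N_r)+O(\delta^{1/5}).
$$
The second identity in (3.4), together with (F2), gives
$$
M(r)-M(1)=\frac12\int_r^1(d-N_u)\frac{du}u+O(\delta^{1/4})=H(p_r)-H(p_1)+O(\delta^{1/4}).
$$
Comparing the two displays, we find $N_r-N_1=O(\delta^{1/5})$. Since $|N''|\le C$, a difference quotient with step $\delta^{1/10}$ in $\theta$ shows that $N'_1=O(\delta^{1/10})$. Hence, with $\Sigma$ taken at $\tau=1$,
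$$
\mathbb E\,\mathrm{tr}[\Sigma(I-\Sigma)]=O(\delta^{1/10}),\qquad 
M(\tfrac14)-M(1)=(d-\mathbb E\,\mathrm{tr}\,\Sigma)\log2+O(\delta^{1/5}).\tag{6.1}
$$

*Step 2: a competitor for $F_{1/4}$.* Write $f=f_1$ and $g=p_1$. Let $\Psi(x)=x+\frac12s_g(x)$. Its Jacobian is $\frac12(I+\Sigma)\ge\frac12I$, so it is a diffeomorphism.

Let $X\sim f$, and let $B\in\{0,1\}$ equal $1$ with conditional probability $(f\wedge g)(X)/f(X)$. Put $X'=\Psi(X)$ if $B=1$, and $X'=X$ otherwise.

Write $H(\cdot|B)$ for the average of $H$ over the conditional laws given $B$. By convexity and a change of variables,
$$
H(X')\le H(X'|B)=H(X|B)-\int(f\wedge g)\log\det\frac{I+\Sigma}2 .
$$
The difference $H(X|B)-H(X)$ is the mutual information of $X$ and $B$. It is at most the Shannon entropy of $B$, which is at most $C\sqrt\delta$ because $B=0$ has probability at most $\delta/2$. By Cauchy–Schwarz, replacing $f\wedge g$ by $g$ in the integral also costs at most $C\sqrt\delta$. Thus
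$$
H(X')\le H(f)+d\log2-\mathbb E\,\mathrm{tr}\log(I+\Sigma)+C\sqrt\delta .
$$

Next, $X+s_f(X)\sim\mu$ by Lemma 3.2, and
$$
|s_f-\tfrac12s_g|^2=\tfrac14|s_f|^2+\tfrac14(s_f-s_g)\cdot(3s_f-s_g).
$$
So Lemma 5.1(ii) and (5.1) give
$$
W_2^2(\mathrm{Law}(X'),\mu)\le\int(f\wedge g)|s_f-\tfrac12s_g|^2+\int(f-g)_+|s_f|^2\le\tfrac14\mathcal I(f)+C\delta^{1/4}.
$$
Recall that $F_{1/4}=H+2W_2^2(\cdot,\mu)$ and $M(1)=H(f)+\frac12\mathcal I(f)$. We conclude that
$$
M(\tfrac14)-M(1)\le d\log2-\mathbb E\,\mathrm{tr}\log(I+\Sigma)+C\delta^{1/4}.\tag{6.2}
$$

*Step 3: a scalar inequality.* For $\lambda\ge0$ let
$$
\chi(\lambda)=\log(1+\lambda)-\lambda\log2-(\log2-\tfrac12)\lambda(1-\lambda).
$$
By (6.1) and (6.2), $\mathbb E\,\mathrm{tr}\,\chi(\Sigma)\le C\delta^{1/10}$. On the other hand,
$$
\chi(\lambda)=\int_1^\infty\Big[\frac\lambda{t(t+\lambda)}-\frac\lambda{t(t+1)}-\frac{\lambda(1-\lambda)}{t(t+1)^2}\Big]dt
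=\int_1^\infty\frac{\lambda(1-\lambda)^2\,dt}{t(t+1)^2(t+\lambda)}\ge c\,\frac{\lambda(1-\lambda)^2}{1+\lambda},
$$
where $c=\int_1^\infty t^{-2}(t+1)^{-2}dt>0$. By Cauchy–Schwarz and the moment bounds on $\Sigma$,
$$
\Phi_1^2\le C\;\mathbb E\,\mathrm{tr}\,\chi(\Sigma)\cdot\mathbb E\,\mathrm{tr}\big[\Sigma(I-\Sigma)^2(I+\Sigma)\big]\le C\delta^{1/10}.\qquad∎
$$

We can now answer the question of Section 1.

**Theorem 6.2.** *Let $\mu_{\rm ini},\mu_{\rm tar}\in\mathscr P_2(\mathbb R^d)$. As $\varepsilon\to0$, the following are equivalent:*

*(i) $\mu_{\rm tar}$ is flat;*

*(ii) $W_2(\bar\mu_\varepsilon,\mu_{\rm tar})=o(\sqrt\varepsilon)$;*

*(iii) the regret $R(\varepsilon)$ tends to zero;*

*(iv) the relative entropy $K(\varepsilon)$ between the path laws tends to zero;*

*(v) the total variation distance $L(\varepsilon)$ between the output laws tends to zero.*

*Moreover, for small $\varepsilon$,*
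$$
R(\varepsilon)\le C(\Phi^*_\varepsilon)^{1/4}+C_0\sqrt\varepsilon,\qquad 
\Phi^*_\varepsilon\le C_0\Big(\sup_{r\le\varepsilon}L(r)+\varepsilon^{1/4}\Big)^{1/20}.\tag{6.3}
$$

*Proof.* The estimates follow from Proposition 3.3, combined with Theorem 4.3 for the first and Proposition 6.1 for the second. Lemma 4.2, Theorem 4.3 and Proposition 3.3 give (i)⇒(ii)⇒(iii). The implications (iii)⇒(iv)⇒(v) are (3.1). Finally, (v)⇒(i) follows from (6.3) and Lemma 4.2. ∎

By the last sentence of Proposition 3.3, condition (v) is unchanged if the soft bridge is run on the full horizon $[0,T]$, as in [16].

### 6.2 A Rate of Convergence Forces Rectifiability

A flat measure need not be rectifiable, since there are singular measures on the line that are locally uniform [8]. A mild rate excludes such examples.

**Theorem 6.3.** *If $L(\varepsilon)=O(|\log\varepsilon|^{-100})$, then $\mu_{\rm tar}$ is rectifiable. In particular, this is the case if one of $R(\varepsilon)$, $K(\varepsilon)$, $L(\varepsilon)$ is $O(\varepsilon^c)$ for some $c>0$.*

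We use the following result of Azzam and Tolsa [3, Theorem 1.1]. For $0<n<d$ and a finite measure $\nu$, put
$$
\beta_n(y,r)^2=\inf_{\mathcal P}\ r^{-n-2}\int_{B(y,r)}\mathrm{dist}(y',\mathcal P)^2\,\nu(dy'),
$$
where the infimum is over affine $n$-planes. Then $\nu$ is $n$-rectifiable provided that, for $\nu$-a.e. $y$,
$$
0<\limsup_{r\to0}r^{-n}\nu(B(y,r))<\infty,\qquad\int_0^1\beta_n(y,r)^2\frac{dr}r<\infty .\tag{6.4}
$$
For $n=0$ and $n=d$, the first condition alone gives this conclusion.

*Proof of Theorem 6.3.* By (6.3), $\Phi^*=O(\theta^{-5})$. With (4.3), it follows that $\sqrt\Phi$ and $\sqrt A$ are integrable in $\theta$ at infinity. We evaluate all functions along the probability flow, and argue almost surely.

Since $\mathscr Lv=-a/2$, the vector $v$ has finite variation on $0<\tau\le1$. So $|v|\le b$ for a finite random $b$. Hence $x_\tau$ converges to a point $y$ as $\tau\to0$, with $|x_\tau-y|\le b\sqrt\tau$. This point has law $\mu$.

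Let $\rho$ be the sum of the distances from the eigenvalues of $\Sigma$ to $\{0,1\}$. For $\lambda\ge0$ we have $\mathrm{dist}(\lambda,\{0,1\})^2\le2\lambda(1-\lambda)^2$, so $\mathbb E\rho^2\le2d\,\Phi$. Since $\mathscr L\,\mathrm{tr}\,\Sigma\in\mathscr M$, Cauchy–Schwarz gives
$$
\int_0^1\rho\,\big(1+|\mathscr L\,\mathrm{tr}\,\Sigma|\big)\frac{d\tau}\tau<\infty .\tag{6.5}
$$
Let $\zeta(u)=\int_0^u\mathrm{dist}(t,\mathbb Z)\,dt$, a homeomorphism of $\mathbb R$. As $\mathrm{dist}(\mathrm{tr}\,\Sigma,\{0,\dots,d\})\le\rho$, (6.5) shows that $\zeta(\mathrm{tr}\,\Sigma)$ has finite variation. Thus $\mathrm{tr}\,\Sigma$ converges, and by (6.5) again its limit is an integer $n\in\{0,\dots,d\}$.

For small $\tau$ we then have $|\mathrm{tr}\,\Sigma-n|\le\rho$. Also, the sum of the $d-n$ smallest eigenvalues is at most $C\rho$. Indeed, if $\rho<\frac12$, exactly $n$ eigenvalues exceed $\frac12$, and if $\rho\ge\frac12$ we use $\mathrm{tr}\,\Sigma\le d+1$.

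Now put
$$
\Theta_\tau=\int e^{-|x_\tau-y'|^2/2\tau}\mu(dy')=(2\pi\tau)^{d/2}p_\tau(x_\tau).
$$
The heat equation gives $\mathscr L\log p_\tau=-\frac12\mathrm{tr}(I-\Sigma)$, so $\tau\frac d{d\tau}\log\Theta_\tau=\frac12\mathrm{tr}\,\Sigma$. By (6.5), $\tau^{-n/2}\Theta_\tau$ has a limit in $(0,\infty)$.

On $B(y,\sqrt\tau)$ the integrand defining $\Theta_\tau$ is at least $e^{-(b+1)^2/2}$. Hence $\sup_r r^{-n}\mu(B(y,r))<\infty$. Also,
$$
\Theta_\tau\le\int_0^\infty ue^{-u^2/2}\,\mu\big(B(y,(u+b)\sqrt\tau)\big)\,du,
$$
so dominated convergence rules out $\mu(B(y,r))=o(r^n)$.

Finally, let $\mathcal P$ be the plane through $m$ spanned by the top $n$ eigenvectors of $\Sigma$. For small $\tau$,
$$
\int\mathrm{dist}(y',\mathcal P)^2e^{-|x_\tau-y'|^2/2\tau}\mu(dy')\le C\tau\,\Theta_\tau\,\rho .
$$
Thus $\beta_n(y,\sqrt\tau)^2=O(\rho)$, and (6.5) gives the second condition in (6.4).

So $\mu$ is carried by the sets $E_0,\dots,E_d$, where $E_n$ is the set on which (6.4) holds for $\nu=\mu$. Restricting $\mu$ to $E_n$ does not increase $\beta_n$. It also preserves upper densities a.e. on $E_n$, by Besicovitch's theorem. Hence each $\mu|_{E_n}$ is $n$-rectifiable. ∎

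### 6.3 Fractal Targets and Arbitrary Penalty Levels

One might hope to repair the equivalence by choosing $k$ differently. This fails for the standard fractals. Recall that $\mu$ is *Ahlfors $\kappa$-regular* if, for some $c\ge1$,
$$
c^{-1}r^\kappa\le\mu(B(y,r))\le c\,r^\kappa,\qquad y\in\mathrm{supp}\,\mu,\quad 0<r\le1 .
$$

**Theorem 6.4.** *If $\mu_{\rm tar}$ is Ahlfors $\kappa$-regular and $\kappa$ is not an integer, then*
$$
\liminf_{\varepsilon\to0,\ k\to\infty}L(\varepsilon,k)>0,\qquad\liminf_{\varepsilon\to0}\ \inf_{k>0}R(\varepsilon,k)>0 .
$$

*Proof.* Suppose that $L(\varepsilon_j,k_j)\to0$ with $\varepsilon_j\to0$ and $k_j\to\infty$. Let $\mu^j$, $f^j$, $g^j$ be the images of $\mu$, $f_{1/k_j}$, $p_{\varepsilon_j}$ under $x\mapsto x/\sqrt{\varepsilon_j}$. Put $\lambda_j=1/(k_j\varepsilon_j)$.

Then $g^j=\mu^j*\gamma_1$ and $f^j\in\mathscr E_{\lambda_j}$, and the map $T_j=\mathrm{id}+\lambda_js_{f^j}$ sends $f^j$ to $\mu^j$. By Proposition 3.3, $\|f^j-g^j\|_1\to0$. We may assume that $\lambda_j\to\lambda\in[0,\infty]$. We define error densities $e_j$ in two cases.

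- If $\lambda=\infty$, put $e_j=|\nabla g^j|$. Here $\mathcal I(f^j)\le d/\lambda_j\to0$, so $\mathcal I(g^j)\to0$ by Lemma 5.1(ii) with $\tau=1$. Hence $\int e_j\to0$.
- If $\lambda<\infty$, put $\Psi_j=\mathrm{id}+\lambda s_{g^j}$ and $e_j=(g^j-f^j)_++(f^j\wedge g^j)|T_j-\Psi_j|$. We have $|T_j-\Psi_j|\le\lambda|s_{f^j}-s_{g^j}|+|\lambda_j-\lambda||s_{f^j}|$. So $\int e_j\to0$ by (3.3) and, when $\lambda>0$, Lemma 5.1(i).

Since $\int e_j=\int\big(\gamma_1*(e_j/g^j)\big)\,d\mu^j$, there are points $y_j\in\mathrm{supp}\,\mu^j$ at which $\gamma_1*(e_j/g^j)$ tends to zero. Translate $y_j$ to the origin, and multiply $\mu^j,f^j,g^j,e_j$ by $\varepsilon_j^{-\kappa/2}$.

By regularity, along a subsequence $\mu^j$ converges vaguely to a nonzero measure $\mu^\infty$ that is $\kappa$-regular at all radii. The uniform growth bound gives $g^j\to g=\mu^\infty*\gamma_1$ in $C^1_{\rm loc}$. By the choice of $y_j$, we then have $e_j\to0$ in $L^1_{\rm loc}$.

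If $\lambda=\infty$, then $g$ is a positive constant. This contradicts $\int_{B(0,r)}g=O(r^\kappa)$ as $r\to\infty$, because $\kappa<d$.

If $\lambda<\infty$, let $\varphi\ge0$ be Lipschitz with compact support. For any ball $B$,
$$
\int\varphi\,d\mu^j=\int\varphi(T_j)f^j\ge\int_B\varphi(\Psi_j)\,g^j-C_\varphi\int_Be_j .
$$
Let $j\to\infty$ and then $B\uparrow\mathbb R^d$. This gives $\mu^\infty\ge\Psi_\#(g\,dx)$ for the smooth map $\Psi=\mathrm{id}+\lambda\nabla\log g$.

Let $\ell$ be the maximal rank of $\nabla\Psi$. By the constant rank theorem, $\Psi$ maps some nonempty open set onto an $\ell$-dimensional submanifold. Since $g>0$, this submanifold has positive $\mu^\infty$-measure and lies in $\mathrm{supp}\,\mu^\infty$. For a $\kappa$-regular measure, any such set has Hausdorff dimension $\kappa$. So $\kappa=\ell$, a contradiction. This proves the first assertion.

For the second, suppose that $R(\varepsilon_j,k_j)\to0$ with $\varepsilon_j\to0$. By (3.1) and the first assertion, the sequence $k_j$ is bounded. The zero control then shows that $V^{k_j}_{\varepsilon_j}$ is bounded. But $\mu$ is singular, so by (3.6) and (F2) the energy of $\widehat{\mathbb Q}_{\varepsilon_j}$ tends to infinity. This is again a contradiction. ∎

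**Remark 6.5.** For a product target, $F_\tau(\nu)$ is at least the sum of the corresponding functionals of the marginals of $\nu$, with equality when $\nu$ is a product. So $\Delta$ is additive over the factors. For the product of $d$ middle-thirds Cantor measures, Theorem 6.4 in dimension one and Proposition 3.3 give $\liminf_{\varepsilon\to0}R(\varepsilon)\ge cd$, with an absolute constant $c>0$. The bound in Proposition 3.4 therefore has the right order. ∎

## 7 Conclusion

With the quadratic Wasserstein penalty at level $k=1/\varepsilon$, stopping the hard bridge early solves the soft-constrained problem asymptotically exactly when the data are flat at small scales. Under the manifold hypothesis the two regularizations are interchangeable. On Ahlfors regular data of non-integer dimension they differ for every choice of the penalty level.

We have treated only a Brownian reference, and have not tried to optimize the exponents in (6.3) or in Theorem 6.3. The weakest decay of the regret that forces rectifiability remains to be determined.
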